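\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Counterfactual Identification via Multivariate\\ Exogenous Distribution Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
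\maketitle

\begin{abstract}
Counterfactuals in a structural causal model are usually identified by recovering the value of each exogenous variable. This is not possible when a scalar node is driven by several noise sources. We show that its counterfactuals can be identified nonetheless. We study mechanisms $X=f_a(\mathbf Z)+\sum_{j\le r}f_{b,j}(\mathbf Z)f_{c,j}(U)$ in which the functions, the rank $r$ and the noise law are all unknown, and the noise features may be dependent. Suppose that the first $r+2$ moments of the features avoid an algebraic hypersurface and that the loadings $f_{b,j}$ satisfy no homogeneous polynomial equation on any open set. Then every model of smallest rank that fits the conditional laws of $X$ has the true joint law of all potential outcomes. We also find three thresholds for $r\ge2$. Generically, $r+2$ conditional moments determine the loadings and $r+1$ do not. A generic Gaussian mixture guarantees identification exactly when it has at least $r/2+1$ components. The number of generic interventions needed to identify the covariances between potential outcomes is $N_r$ or $N_r+1$, where $N_r=\big\lceil\frac12\big(\binom{2r+3}{r}-r^2-r-1\big)\big\rceil$. With $N_r+1$ interventions, a moment estimator recovers these covariances at the parametric rate.
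\end{abstract}

\section{Introduction}\label{sec:intro}

Causal Bayesian optimization (CBO) selects interventions with the help of a surrogate structural causal model (SCM) fitted to data \cite{aglietti,sussex}. A surrogate with the right conditional law at each node is enough for maximizing an expected reward. It is not enough for objectives that compare two outcomes of the same unit, such as the harm caused by an action \cite{richens} or the variance of individual effects. For these, the surrogate must be counterfactually identifiable. Ren, Wang, Chen and Qian \cite{ren} obtain this property by learning the exogenous distribution of each node under a \emph{decomposable generation mechanism} (DGM), $X=f_a(\mathbf Z)+f_b(\mathbf Z)f_c(U)$.

A DGM has a single noise feature $f_c(U)$, which is recovered by standardizing $X$ given $\mathbf Z$. Two units with the same outcome under one action must therefore have the same outcome under every action. Real units differ in several respects, for instance in baseline and in sensitivity, and one scalar observation does not reveal them all. With multidimensional noise, counterfactuals are not identifiable in general: rotating Gaussian noise by an input-dependent angle changes them and leaves the data unchanged \cite{nasrkiciman}. We ask whether the exogenous \emph{distribution}, and with it every counterfactual, can be learned when the exogenous \emph{values} cannot.

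\subsection{Approach and Contributions}

We allow any finite sum of decomposable terms. The conditional law of $X$ is then a one-dimensional projection of an unknown law on $\R^r$, along a vector of unknown direction and length. All conditional central moments are polynomials in this vector, so any $r+1$ of them satisfy a polynomial equation. These equations can be read from the data, and we prove that they determine the projections. The results are the following.
\begin{itemize}
\item Mechanisms of every finite rank are generically counterfactually identifiable (Theorems~\ref{thm:main} and~\ref{thm:generic}). No invertibility, monotonicity, independence of features or parametric noise family is assumed, and one scalar parent is enough.
\item The identifying order is exactly $r+2$ moments. For Gaussian mixture noise, the family used in \cite{ren}, $K\ge2$ components support exactly the ranks $r\le2K-2$ (Theorem~\ref{thm:generic}).
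\item For every rank $r\ge2$, we determine to within one the number of generic interventions needed to identify the covariances between potential outcomes (Theorem~\ref{thm:levels}).
\item Moment matching estimates these covariances at the parametric rate and tolerates small departures from finite rank (Theorem~\ref{thm:stable}).
\end{itemize}

Section~\ref{sec:background} covers earlier work and Section~\ref{sec:problem} defines the model. Section~\ref{sec:exo} states the identification results. Section~\ref{sec:finite} treats finitely many interventions and gives the estimator, which Section~\ref{sec:error} analyzes. Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Structural Causal Model}

An SCM \cite{pearl} generates the nodes of a directed acyclic graph by $X_i=f_i(\mathbf Z_i,U_i)$. As in \cite{ren}, the input $\mathbf Z_i$ collects the parents of node $i$ and its action variables. For one node we drop the index and call $X_z=f(z,U)$ the \emph{potential outcome} at input $z$. Two mechanisms are \emph{observationally equivalent} if each $X_z$ has the same law under both. They are \emph{counterfactually equivalent} if the whole process $(X_z)_z$ has the same law under both. Mixed moments such as $\Cov(X_z,X_{z'})$ are called \emph{cross-world} moments.

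\subsection{Counterfactual Identification}

Counterfactuals are identified for monotone mechanisms and for certain bijective ones \cite{lu,nasrbgm}. Recent work covers triangular maps \cite{chendu,tan} and optimal transport maps \cite{ribeiro}, and identifies counterfactual maps from covariate heterogeneity \cite{braun}. CausalSim \cite{alomar} uses low-rank mechanisms, with enough measurements per unit to invert them. In these settings, as for the DGM, the counterfactual outcome is a function of what was observed.

Outside them, one can derive bounds \cite{melnychuk} or supply further information. Examples are independence between baseline and gain \cite{heckman}, auxiliary measurements of latent factors \cite{carneiro}, a specified dependence parameter \cite{liang}, and support restrictions \cite{koch}. We use only the conditional laws of the node and a restriction on the rank.

\subsection{Random Coefficients and Tomography}

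With \emph{known} loadings, our model is a random coefficient regression \cite{beran,hoderlein}. A moment-determined law is then fixed by its projections along any set of directions that lies on no projective hypersurface \cite{cuesta}. The difficulty here is that the loadings are unknown.

The closest mathematical work is on planar tomography with unknown view angles. Goncharov \cite{goncharov} recovers the angles from seven or more projections. Basu and Bresler \cite{basu} and Lamberg and Ylinen \cite{lamberg} prove uniqueness theorems for generic objects. We take from this work the idea of using the consistency of projection moments. In our terms it treats $r=2$, with the rank and the length of each loading vector known. Transcendence degrees of moments are also used in orbit recovery \cite{bandeira}. The use of a normal bundle to count how many general points a variety can pass through is standard in algebraic geometry \cite{aly}. To our knowledge, the rigidity and interpolation statements we need (Lemmas~\ref{lem:rigid} and~\ref{lem:interp}) are new.

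\section{Problem Statement}\label{sec:problem}

\subsection{Assumptions}

The graph is known. The exogenous variables of different nodes are independent of each other and of the actions. The input of a node takes values in a subset $\cZ$ of a Euclidean space, and its distribution in the data has full support in $\cZ$. For the mechanisms below, the law of $X_z$ is weakly continuous in $z$, so the data distribution determines it at every $z\in\cZ$. No unit is observed twice.

\subsection{Decomposable Generation Mechanisms of Rank $r$}

\begin{definition}
A \emph{DGM of rank $r$} is a triple $(f_a,b,W)$ that generates
\[
X_z=f_a(z)+\ip{b(z)}{W},\qquad W=f_c(U)\in\R^r .
\]
The mean $f_a:\cZ\to\R$ and the \emph{loadings} $b=f_b:\cZ\to\R^r$ are continuous, and $b(\cZ)$ spans $\R^r$. The vector $W$ is centered, has nonsingular covariance, and satisfies $\E e^{\lambda|W|}<\infty$ for some $\lambda>0$.
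\end{definition}

Centering, spanning and nonsingularity are normalizations. They make $r$ the rank of the kernel $\Cov(X_z,X_{z'})$. The tail condition holds exactly when each observed law has an exponential moment. Apart from that condition, the DGM of \cite{ren} is the case $r=1$ with nonvanishing $b$. If $W$ has a density and $b(z),b(z')$ are linearly independent, then $(X_z,X_{z'})$ has a density, so no bijective mechanism has the same counterfactuals.

\subsection{Rich Loadings and Separating Noise}

A \emph{form} is a homogeneous polynomial. Forms of degree $n$ in $r$ variables make up a space of dimension $d_n=\binom{n+r-1}{r-1}$.

\begin{definition}
The loadings $b$ are \emph{rich} if $\{z:P(b(z))\ne0\}$ is dense in $\cZ$ for every nonzero form $P$.
\end{definition}

For example, $b_j(z)=e^{\lambda_jz}$ is rich on any open interval if the $\lambda_j$ are rationally independent. Independent continuous Gaussian processes with strictly positive definite kernels on an open set are almost surely rich. Indeed, their values at $d_n$ distinct points of a ball have a joint density, so almost surely no nonzero form of degree $n$ vanishes at all of them, and countably many balls and degrees suffice.

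The \emph{moment forms} of $W$ are $m_n(x)=\E\ip{x}{W}^n$, where $\ip{x}{w}=\sum_jx_jw_j$ and we allow $x\in\C^r$. The $n$th central moment of $X_z$ is $m_n(b(z))$.

\begin{definition}\label{def:sep}
A tuple $m$ of real forms of positive degrees in $r$ variables is \emph{separating} if
\begin{itemize}
\item[(S1)] the only solution of $m(x)=0$ in $\C^r$ is $x=0$;
\item[(S2)] for almost every $x\in\R^r$, the only solution of $m(y)=m(x)$ in $\C^r$ is $y=x$.
\end{itemize}
We call $W$ \emph{separating at order $q$} if $(m_2,\dots,m_q)$ is separating, and \emph{separating} if this holds for some $q$.
\end{definition}

This is a condition on the true law alone. It says that a typical loading vector could be found if the law of $W$ were known. The problem is to rule out other noise laws paired with other loadings.

\section{Exogenous Distribution Learning}\label{sec:exo}

\subsection{Identification for One Node}

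\begin{theorem}\label{thm:main}
Let $(f_a,b,W)$ be a DGM of rank $r$ with $b$ rich and $W$ separating at order $q$. Let $(f_a',b',W')$ be a DGM of rank $r'$, and assume that $r'\le r$ or that $b'$ is rich.
\begin{itemize}
\item[(i)] Suppose the first $q$ moments of $X_z$ agree under the two mechanisms for every $z$. Then $r'=r$, $f_a'=f_a$, and $b=Lb'$ for a constant invertible matrix $L$. The vectors $W'$ and $L^\top W$ have the same moments up to order $q$.
\item[(ii)] If the mechanisms are observationally equivalent, then $W'$ has the law of $L^\top W$, and the mechanisms are counterfactually equivalent.
\end{itemize}
\end{theorem}

Thus $r$ is the smallest rank that fits the data, and every fit of that rank gives the right answer to every counterfactual query. The competing noise $W'$ is not assumed generic. The remaining ambiguity $L$ generalizes the scale and sign left free in rank one \cite{ren}.

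Richness cannot simply be dropped. The next statement is the familiar converse of the Cram\'er--Wold theorem \cite{cuesta}, in the form we need.

\begin{proposition}\label{prop:rich}
Suppose a nonzero form vanishes on $b(\cZ)$, and $W$ has a density bounded away from zero on some ball. Then some DGM with the same loadings is observationally but not counterfactually equivalent to $(f_a,b,W)$.
\end{proposition}

For analytic loadings on a connected open set, the first hypothesis is exactly the failure of richness. For such loadings and separating noise with such a density, \emph{counterfactuals are identifiable with unknown loadings if and only if they are identifiable with known loadings}.

The restriction on the competitor is also needed.

\begin{example}\label{ex:rank}
Let $r\ge2$, let $b$ be rich, and let $W=W_0+\sigma G$, where $W_0$ has nonsingular covariance, $\sigma>0$, and $G$ is an independent standard Gaussian vector. With $G_0$ an independent standard Gaussian scalar, the mechanism $f_a(z)+\ip{b(z)}{W_0}+\sigma|b(z)|G_0$ is observationally equivalent to $(f_a,b,W)$. Its cross-world covariance is larger by $\sigma^2\big(|b(z)||b(z')|-\ip{b(z)}{b(z')}\big)$. It has rank $r+1$, and its loadings lie on a quadric.
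\end{example}

\subsection{Which Exogenous Distributions Are Separating}

Let $\Theta_q$ be the interior of the set of tuples $(m_2,\dots,m_q)$ that come from centered laws on $\R^r$. It is nonempty because monomials are linearly independent. Every point of $\Theta_q$ comes from a smooth compactly supported density. To see this, note that the tuples of such densities form a convex set that is dense among all attainable tuples, and a convex set contains the interior of its closure. ``Almost every'' always refers to Lebesgue measure.

\begin{theorem}\label{thm:generic}
\leavevmode
\begin{itemize}
\item[(i)] For every $r$ there is a nonzero polynomial in the moments of orders $2,\dots,r+2$ such that $W$ is separating at order $r+2$ whenever this polynomial does not vanish.
\item[(ii)] Let $r\ge2$. For almost every $m\in\Theta_{r+1}$ and every $W$ with these moment forms, there are rich loadings $b$ and a second DGM of rank $r$ that has the same first $r+1$ conditional moments as $(0,b,W)$ and different cross-world covariances.
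\item[(iii)] Let $r\ge2$ and let $W\sim\sum_{k\le K}w_k\mathcal N(\mu_k,\Sigma_k)$ be centered. The following holds for almost all parameters. If $r\le2K-2$, then $W$ is separating. If $r\ge2K-1$, there are rich loadings $b$ and a second DGM of rank $r$, also with $K$ Gaussian components, that is observationally but not counterfactually equivalent to $(0,b,W)$.
\end{itemize}
\end{theorem}

Part (i) restricts only finitely many moments, and the law is otherwise arbitrary. The Gaussian counterexample of \cite{nasrkiciman} is therefore exceptional among finite-rank mechanisms. Part (iii) shows that multimodal noise, which \cite{ren} uses to improve the fit of the surrogate, also supplies identification: each additional component supports two more noise dimensions.

\subsection{Identification for the Whole Model}

\begin{corollary}\label{cor:graph}
Suppose every node that has an input follows a DGM with rich loadings and separating noise. Take a second SCM on the same graph and domains, with the same data distribution, in which each such node follows a DGM that is rich or has no larger rank. Then the two SCMs give the same joint law to the outcomes under any collection of interventions that keep the inputs in their domains.
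\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} also covers vector nodes $X_z=f_a(z)+B(z)W$, whose coordinates may share hidden causes. Apply it to $\ip{v}{X_z}$, with input $(z,v)$ and loadings $B(z)^\top v$.
\end{remark}

\section{Learning from Finitely Many Interventions}\label{sec:finite}

An experiment uses finitely many inputs. For $r\ge2$ their loadings lie on a hypersurface, so Proposition~\ref{prop:rich} excludes identification of the full joint law in general. Cross-world moments can still be identified. From now on $r\ge2$ and $q=r+3$.

\subsection{Statistical Model}

Let $\cZ=\{1,\dots,N\}$ and write $b_i=b(i)$. The parameter is $p=(m,b_1,\dots,b_N)$ with $m=(m_2,\dots,m_q)$. The observable central moments up to order $q$ are
\[
F(p)=\big(m(b_1),\dots,m(b_N)\big)\in\R^{N(r+2)} .
\]
The target $C(p)$ lists the numbers $\tilde m_n(b_{i_1},\dots,b_{i_n})$ for $2\le n\le q$, where $\tilde m_n$ is the symmetric multilinear form of $m_n$. These are the cross-world moments $\E\prod_k(X_{i_k}-\E X_{i_k})$. The \emph{orbit} of $p$ consists of the points $(m\circ L,L^{-1}b_1,\dots,L^{-1}b_N)$ with $L$ real and invertible. Both $F$ and $C$ are constant on orbits.

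\subsection{Number of Interventions}

Put
\[
D=\sum_{n=2}^{q}d_n-r^2=\binom{2r+3}{r}-(r^2+r+1),\qquad N_r=\lceil D/2\rceil .
\]

\begin{theorem}\label{thm:levels}
The following holds for almost every $p\in\Theta_q\times(\R^r)^N$.
\begin{itemize}
\item[(i)] If $N\ge N_r+1$, every DGM of rank at most $r$ with observable moments $F(p)$ has cross-world moments $C(p)$.
\item[(ii)] If $r<N<N_r$, there are two observationally equivalent DGMs of rank $r$ with different cross-world covariances. Both have smooth positive noise densities, and the first has parameter $p$.
\end{itemize}
\end{theorem}

We have $N_2=7$, $N_3=36$, $N_4=155$, and $N_r\sim4^{r+1}/\sqrt{\pi r}$. In (ii) the entire conditional laws agree, so the exponential cost is not an artifact of using moments. When $N=r$, every coupling of the conditional laws has rank at most $r$, so the rank restriction carries no information.

The value of $N_r$ has a simple reading. Each intervention supplies $r+2$ moments and brings $r$ unknown loadings, which leaves two constraints on the $D$ free parameters of $m$. The work in (i) is to prove that these constraints are independent and that no distant solution survives.

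\subsection{Algorithm}

Let $\mathcal K_B$ be the compact set of parameters with $m_2(x)=|x|^2$ and all other coordinates in $[-B,B]$.

\begin{algorithm}[ht]
\caption{Cross-world moment matching}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} rank $r$, bound $B$, and $\tau$ independent outcomes for each of $N$ interventions.
\STATE Compute the vector $\widehat y$ of empirical central moments of orders $2,\dots,r+3$.
\STATE Choose $\widehat p\in\arg\min_{p'\in\mathcal K_B}\|F(p')-\widehat y\|$.
\STATE {\bf Output:} $C(\widehat p)$.
\end{algorithmic}
\end{algorithm}

\section{Error Analysis}\label{sec:error}

\begin{theorem}\label{thm:stable}
Let $N\ge N_r+1$. For almost every $p\in\Theta_q\times(\R^r)^N$, and every $B$ such that $\mathcal K_B$ meets the orbit of $p$, there is $\kappa<\infty$ such that Algorithm~\ref{alg} satisfies
\[
\|C(\widehat p)-C(p)\|\le\kappa\,\|\widehat y-F(p)\|\qquad\text{for every }\widehat y .
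\]
\end{theorem}

Empirical central moments have expected error $O(\tau^{-1/2})$, so $C(\widehat p)$ does too. The bound is deterministic and so also applies under misspecification. If the true mechanism has arbitrary rank and finite moments, and its cross-world moments up to order $q$ are within $\eta$ of $C(p)$, the expected error is $O(\eta+\tau^{-1/2})$.

\begin{remark}
This allows CBO with a cross-world objective. Consider $\E X_i-\lambda\E(X_i-X_1)^2$, which penalizes individual departures from a default action $1$. Trying each action $\lceil T^{2/3}\rceil$ times and then committing to the best estimate gives expected cumulative regret $O(T^{2/3})$ over $T$ rounds.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

Counterfactual identification does not require recovering exogenous values. For generic decomposable mechanisms of any finite rank, the conditional laws determine the rank, the loadings and the exogenous distribution, up to one linear change of coordinates.

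The results have limits. Minimal rank is a cross-world assumption, and Example~\ref{ex:rank} shows that data cannot verify it. Separation is sufficient but not necessary, and it excludes centrally symmetric noise. The constant $\kappa$ depends on the instance, and Algorithm~\ref{alg} solves a nonconvex problem for which we give no efficient method. The case $N=N_r$ remains open.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Let $S=\C[x_1,\dots,x_r]$, with homogeneous parts $S_n$. For $m=(m_2,\dots,m_q)$, define the ideal of relations
\[
I(m)=\{P\in\C[T_2,\dots,T_q]:P\circ m=0\}.
\]
It is prime. Give $T_n$ weight $n$. If $P$ is weighted homogeneous then $P\circ m$ is a form, and $I(m)$ is spanned by its weighted homogeneous elements.

\begin{lemma}\label{lem:rigid}
Let $m=(m_2,\dots,m_q)$ be separating.
\begin{itemize}
\item[(a)] There is a nonzero form $\Delta$ such that $m(y)=m(x)$ and $\Delta(x)\ne0$ imply $y=x$.
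\item[(b)] Let $m'$ be a tuple of real forms of the same degrees in $r'$ variables, with $m_2'$ nondegenerate. Suppose that $I(m')=I(m)$, or that $I(m')\subseteq I(m)$ and $r'\le r$. Then $r'=r$ and $m'=m\circ L$ for a real invertible matrix $L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A=\C[m_2,\dots,m_q]\subseteq S$. By (S1) and the Nullstellensatz, the ideal of $S$ generated by the $m_n$ contains all forms of degree at least some $k$. By induction on the degree, the monomials of degree below $k$ generate $S$ as an $A$-module. So $S$ is integral over $A$, the ring $A$ has dimension $r$, and the map $m$ has finite fibers.

In characteristic zero, a general fiber of a generically finite dominant map has as many points as the degree of the extension of function fields \cite[Prop.~7.16]{harris}. A nonempty Zariski open subset of $\C^r$ contains almost every real point, so (S2) makes this degree one. Hence $A$ and $S$ have the same fraction field, and there are polynomials $Q,P_1,\dots,P_r$ with
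\begin{equation}\label{eq:inverse}
x_j\,Q(m(x))=P_j(m(x))\quad(j\le r),\qquad Q\circ m\ne0 .
\end{equation}
Take real or imaginary parts of the coefficients, and then homogeneous components. We may thus assume that these polynomials are real and weighted homogeneous, with the weight of $P_j$ one more than that of $Q$. Part (a) follows with $\Delta=Q\circ m$.

For (b), the ideals are equal in both cases. Indeed, $\C[T]/I(m')$ is a domain of dimension at most $r'$, and a strictly larger prime ideal would have a quotient of dimension less than $r'\le r=\dim A$. So $m_n\mapsto m_n'$ defines an injective homomorphism of $\C$-algebras $\iota:A\to\C[y_1,\dots,y_{r'}]$. It extends to an embedding of fraction fields $\C(x)\to\C(y)$.

Put $\ell_j=\iota(x_j)$. Since $x_j$ is integral over $A$, the rational function $\ell_j$ is integral over $\C[y]$. Polynomial rings are integrally closed, so $\ell_j$ is a polynomial. By \eqref{eq:inverse}, $\ell_j=(P_j\circ m')/(Q\circ m')$ is real and homogeneous of degree one. Hence $(\ell_1,\dots,\ell_r)=Ly$ for a real matrix $L$, and $m_n'=\iota(m_n)=m_n\circ L$. The $\ell_j$ are linearly independent because $\iota$ is injective, so $L$ is surjective. It is injective because $m_2\circ L$ is nondegenerate.
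\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Equality of the means gives $f_a=f_a'$, and equality of the central moments gives
\begin{equation}\label{eq:match}
m(b(z))=m'(b'(z))\qquad(z\in\cZ).
\end{equation}
Let $P\in I(m')$ be weighted homogeneous. By \eqref{eq:match} the form $P\circ m$ vanishes on $b(\cZ)$, so it is zero by richness. Thus $I(m')\subseteq I(m)$. If $b'$ is rich, the reverse inclusion follows in the same way. Lemma~\ref{lem:rigid}(b) gives $r'=r$ and $m'=m\circ L$, and $m\circ L$ is the tuple of moment forms of $L^\top W$. Now \eqref{eq:match} reads $m(b(z))=m(Lb'(z))$. By Lemma~\ref{lem:rigid}(a), $b(z)=Lb'(z)$ wherever $\Delta(b(z))\ne0$. This set is dense, so $b=Lb'$ by continuity.

(ii) For every $n$, the form $m_n'-m_n\circ L$ vanishes on $b'(\cZ)$. It is zero because $b'=L^{-1}b$ is rich. So $W'$ and $L^\top W$ have the same moments, and the exponential moment makes their laws equal. Finally, $\ip{b'(z)}{L^\top W}=\ip{b(z)}{W}$ for all $z$ simultaneously.
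\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rich}]
Let $P$ be a nonzero real form that vanishes on $b(\cZ)$. Multiplying by $|x|^2$, we may assume $\deg P\ge3$. Let $g\ne0$ be smooth and compactly supported in the ball. Add $\epsilon P(\partial)g$ to the density of $W$. For small $\epsilon\ne0$ the result is a density with the same mean and covariance. Its Fourier transform has changed by a nonzero multiple of $P\widehat g$. This vanishes on each line $\R b(z)$, so the law of each $X_z$ is unchanged. It does not vanish identically, so the law of $W$ has changed. Since $b(\cZ)$ spans $\R^r$, the law of $(X_z)_z$ has changed too.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
The laws of nodes without inputs are observed. At the other nodes, Theorem~\ref{thm:main} applies. By independence across nodes, we can realize both SCMs on one probability space with equal input-free nodes and with $W_i'=L_i^\top W_i$ elsewhere. Their structural equations then coincide for every unit.
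\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}

\begin{lemma}\label{lem:generic}
Let $s>r$, and let $e_1,\dots,e_s$ be positive integers with greatest common divisor one. Outside a proper algebraic subset, every tuple $\Psi=(\Psi_1,\dots,\Psi_s)$ of real forms of these degrees is separating.
\end{lemma}

\begin{proof}
Unless their resultant vanishes, $\Psi_1,\dots,\Psi_r$ have no common zero other than $0$. Then (S1) holds, and $(\Psi_1,\dots,\Psi_r)$ has finite fibers by the first paragraph of the proof of Lemma~\ref{lem:rigid}.

Fix such $r$ forms and a real $x\ne0$, and let $y$ range over the finite fiber through $x$. If $y$ is not a multiple of $x$, the equation $\Psi_s(y)=\Psi_s(x)$ confines $\Psi_s$ to a proper subspace. If $y=\lambda x$ and no $\Psi_i(x)$ is zero, then $\Psi(y)=\Psi(x)$ forces $\lambda^{e_i}=1$ for all $i$, so $\lambda=1$. Hence for each $x\ne0$ and almost every $\Psi$, the fiber of $\Psi$ through $x$ is $\{x\}$.

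The exceptional pairs $(\Psi,x)$ form a semialgebraic set, so Fubini's theorem gives (S2) for almost every $\Psi$. A semialgebraic set is null exactly when it has empty interior. By the Tarski--Seidenberg theorem, the non-separating tuples therefore form a semialgebraic set. Being null, it lies in a proper algebraic subset.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $r\ge2$, and let $\Psi:\R^r\to\R^s$ be a polynomial map whose differential is surjective at some $x_0$. For a symmetric matrix $E$, obtain $\Psi_E$ by adding $x^\top Ex$ to one fixed coordinate. There are an open ball $\cZ$, points $z_1,z_2\in\cZ$, and arbitrarily small $E$ with $z_1^\top Ez_2\ne0$ for which the following holds. Some continuous $b':\cZ\to\R^r$, with image spanning $\R^r$, satisfies
\[
\Psi_E(b'(z))=\Psi(z)\quad(z\in\cZ),\qquad b'(z_1)=z_1,\quad b'(z_2)=z_2 .
\]
\end{lemma}

\begin{proof}
Choose a subspace $H$ on which $d\Psi(x_0)$ is an isomorphism. Apply the implicit function theorem to $\Psi_E(z+h)=\Psi(z)$. For $z$ in a small ball $\cZ$ around $x_0$ and all small $E$, there is a unique small solution $h(z,E)\in H$, and it is continuous. Choose linearly independent $z_1,z_2\in\cZ$, and a small $E$ with $z_1^\top Ez_1=z_2^\top Ez_2=0\ne z_1^\top Ez_2$. Uniqueness gives $h(z_i,E)=0$. Put $b'(z)=z+h(z,E)$. Its image spans for small $E$ because $h(z,0)=0$.
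\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(i) Apply Lemma~\ref{lem:generic} with degrees $2,\dots,r+2$.

(ii) At a fixed $x_0\ne0$, the gradient of a form of positive degree can be any vector. So for almost every $m$, the map $\Psi=(m_2,\dots,m_{r+1})$ has invertible differential at $x_0$. Apply Lemma~\ref{lem:perturb} to the coordinate $m_2$, and take $b(z)=z$, which is rich. Since $\Theta_{r+1}$ is open, $\Psi_E$ is the tuple of some compactly supported $W'$. The mechanisms $(0,b,W)$ and $(0,b',W')$ share their first $r+1$ conditional moments. Their values of $\Cov(X_{z_1},X_{z_2})$ differ by $z_1^\top Ez_2$.

(iii) The free parameters are the weights, the means $\mu_1,\dots,\mu_{K-1}$ and the covariances, since centering determines $\mu_K$. Define the $2K-1$ forms
\[
\Psi(x)=\big(\ip{x}{\mu_1},\dots,\ip{x}{\mu_{K-1}},\,x^\top\Sigma_1x,\dots,x^\top\Sigma_Kx\big).
\]
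For $x\in\C^r$,
\[
\sum_{n\ge0}m_n(x)\frac{t^n}{n!}=\sum_kw_k\exp\!\big(t\ip{x}{\mu_k}+\tfrac12t^2x^\top\Sigma_kx\big).
\]
Distinct functions $e^{\alpha t+\beta t^2}$ are linearly independent. So $m_n(x)=m_n(y)$ for all $n\ge2$ exactly when $\nu_x=\nu_y$, where $\nu_x$ is the measure on $\C^2$ that puts mass $w_k$ at $(\ip{x}{\mu_k},x^\top\Sigma_kx)$. By Hilbert's basis theorem, the equations with $n\le q$ imply the rest, for some $q$.

Now $\nu_x=\nu_0$ implies $\Psi(x)=0$. If the weights are distinct and the means are distinct, then for almost every real $x$ the measure $\nu_x$ has $K$ atoms of distinct masses, and $\nu_y=\nu_x$ implies $\Psi(y)=\Psi(x)$. So $W$ is then separating whenever $\Psi$ is. For $2\le r\le2K-2$, Lemma~\ref{lem:generic} shows that $\Psi$ is separating for almost all parameters.

For $r\ge2K-1$, the differential $d\Psi(x_0)$ is surjective for almost all parameters. Apply Lemma~\ref{lem:perturb} to the coordinate $x^\top\Sigma_1x$. Take $b(z)=z$, and obtain $W'$ by replacing $\Sigma_1$ with $\Sigma_1+E$. The conditional laws agree, and $\Cov(X_{z_1},X_{z_2})$ changes by $w_1z_1^\top Ez_2$.
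\end{proof}

\section{Proof of Theorem~\ref{thm:levels}}

Recall that $q=r+3$. Put $c=r^2+r+1$, so that $D=\sum_{n=0}^qd_n-c$. We use the elementary facts
\begin{equation}\label{eq:counts}
\sum_{n=0}^qd_n=\Big(2+\frac3r\Big)d_q=\Big(1+\frac4r\Big)d_{q+1},
\qquad
\frac3r\,d_4-c=\frac{(r-1)(r^2-r+2)}8\ge0 .
\end{equation}

\subsection{Sufficiency}

\begin{lemma}\label{lem:interp}
For $N=\lfloor D/2\rfloor$, the $N(r+2)$ coordinates of $F$ are algebraically independent polynomials.
\end{lemma}

\begin{proof}
It suffices to find one complex point at which $dF$ is surjective. Let $J(x)$ be the $(r+2)\times r$ Jacobian matrix of $m$. The differential sends a tuple of forms $u=(u_2,\dots,u_q)$ and vectors $\dot b_i$ to $(u(b_i)+J(b_i)\dot b_i)_i$. So we need $m$ and points $b_i$ for which the evaluation map
\begin{equation}\label{eq:eval}
\bigoplus_{n=2}^qS_n\longrightarrow\bigoplus_{i=1}^N\C^{r+2}/J(b_i)\C^r
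\end{equation}
is surjective.

\emph{Step 1: the case $r=2$.} Here $N=7$. Name the variables $x,y$, take $m=(y^2,x^3,xy^3,x^4y)$, and define
\[
\lambda(u)=\Big(x^2u_4-\tfrac13y^3u_3-\tfrac32x^3y\,u_2,\ \ y\,u_5-\tfrac43xy^2u_3-\tfrac12x^4u_2\Big).
\]
Both components annihilate the columns of $J$. Where $xy\ne0$, they are independent and $J$ has rank two, so they identify $\C^4/J\C^2$ with $\C^2$. The map $\lambda$ is onto $S_6\oplus S_6$. Indeed, $u_4$ and $u_5$ give $x^2S_4\oplus yS_5$. Modulo this subspace, $u_3$ gives $(y^6,0)$ and $(xy^5,0)$, and $u_2$ gives $(0,x^6)$. Binary sextics take arbitrary values at seven pairwise non-proportional points, so \eqref{eq:eval} is onto.

\emph{Step 2: a vector bundle.} From now on $r\ge3$. For each $x\ne0$, the map $m\mapsto J(x)$ is a linear surjection onto the $(r+2)\times r$ matrices. Among these, the matrices of rank below $r$ have codimension three. The origin has codimension $r\ge3$. So we can fix $m$ such that the cone $\Lambda=\{x:\operatorname{rank}J(x)<r\}$ has codimension at least three.

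On $\Omega=\C^r\setminus\Lambda$ there is an exact sequence of algebraic vector bundles
\[
0\longrightarrow\mathcal O^r\xrightarrow{\ J\ }\mathcal O^{r+2}\longrightarrow\mathcal E\longrightarrow0,
\]
where $\mathcal E$ has rank two. The complement $\Omega$ of a closed set of codimension at least three in $\C^r$ satisfies $H^0(\Omega,\mathcal O)=S$ and $H^1(\Omega,\mathcal O)=0$; this is the vanishing of local cohomology below the depth \cite[Ex.~III.2.3, III.3.3, III.3.4]{hartshorne}. So the module of sections of $\mathcal E$ is $M=S^{r+2}/JS^r$, which is therefore torsion-free.

Grade $M$ by letting $M_t$ be the image of $\bigoplus_{n=2}^qS_{n+t}$. Then
\[
\dim M_0=D,\qquad \dim M_{-e}\le\sum_{n=0}^{q-e}d_n\quad(1\le e\le q),\qquad M_{-e}=0\quad(e>q).
\]
Call a section \emph{primitive} if its zero set in $\Omega$ has codimension at least two. Suppose $u\in M_0$ is nonzero and not primitive. Let $g$ be the equation of the hypersurfaces on which $u$ vanishes, with multiplicities. It is a form, of some degree $e\ge1$, because the zero set is a cone. Then $s=u/g$ is a primitive section. By the grading, $s\in M_{-e}$, and hence $e\le q$.

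\emph{Step 3: an inequality.} We claim that
\begin{equation}\label{eq:ineq}
2d_e+\dim M_{-e}\le D+1\qquad(1\le e\le q).
\end{equation}
It suffices to show that $\sigma_e=\sum_{n=q-e+1}^qd_n$ is at least $2d_e+c-1$. Note that $q\ge6$, and that $d_4\ge c$ by \eqref{eq:counts}.
\begin{itemize}
\item For $e=1$, use $d_{n+1}-d_n\ge r$ for $n\ge1$. This gives $\sigma_1\ge d_4+2r\ge c+2d_1$.
\item For $e=2$, we have $\sigma_2\ge2c$ and $2d_2=c-1$.
\item For $3\le e<q$, we have $\sigma_e\ge d_q+d_{q-1}+d_{q-2}\ge2d_e+c$.
\item For $e=q$, \eqref{eq:counts} gives $\sigma_q=(2+3/r)d_q-1\ge2d_q+c-1$.
\end{itemize}

\emph{Step 4: adding points.} For $\mathbf b\in\Omega^j$, let $V(\mathbf b)$ be the space of sections in $M_0$ that vanish at $b_1,\dots,b_j$. Its dimension is upper semicontinuous and at least $D-2j$. We show by induction that it equals $D-2j$ for general $\mathbf b$ when $j\le\lfloor D/2\rfloor$. The last case is the surjectivity of \eqref{eq:eval}.

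The claim is trivial for $j=0$. Assume it for some $j$ with $D-2j\ge2$. Choose a nonempty Zariski open set $O\subseteq\Omega^j$ on which $\dim V(\mathbf b)=D-2j$ and on which, for $1\le e\le q$, no nonzero form of degree $e$ vanishes at $d_e$ of the points. The variety
\[
\mathcal I=\{(\mathbf b,u):\mathbf b\in O,\ 0\ne u\in V(\mathbf b)\}
\]
has dimension $j(r-2)+D$.

Consider its pairs in which $u=gs$ is not primitive, with $\deg g=e$ and with $g$ vanishing at exactly $j_1$ specified points. Then $j_1\le d_e-1$. The product $gs$ depends on at most $d_e+\dim M_{-e}-1$ parameters. Each of the $j_1$ points lies on a hypersurface. Each remaining point lies in the zero set of $s$, which has dimension at most $r-2$. So these pairs form a set of dimension at most
\begin{align*}
d_e+\dim M_{-e}-1+j_1(r-1)+(j-j_1)(r-2)
&\le j(r-2)+2d_e+\dim M_{-e}-2\\
&<j(r-2)+D,
\end{align*}
by \eqref{eq:ineq}. Finitely many such sets cannot cover $\mathcal I$. Hence some $V(\mathbf b)$ with $\mathbf b\in O$ contains a primitive section $u$.

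Take $v\in V(\mathbf b)$ linearly independent of $u$. Suppose $u(x)$ and $v(x)$ were dependent for all $x\in\Omega$. Then $hu=gv$ for nonzero polynomials $g,h$. Taking homogeneous components and cancelling, we may assume that $g$ and $h$ are coprime forms of the same degree. This degree is positive because $u$ and $v$ are independent. Then $u$ vanishes on $\Omega\cap\{g=0,\,h\ne0\}$, which contradicts primitivity. So $u$ and $v$ span the fiber of $\mathcal E$ at some point $b_{j+1}$. Adding this point lowers the dimension of $V$ by two, and semicontinuity completes the induction.
\end{proof}

\begin{proposition}\label{prop:fiber}
Let $N\ge N_r+1$. For almost every real $p$, each real $p'=(m',b')$ with $m_2'$ nondegenerate and $F(p')=F(p)$ lies in the orbit of $p$.
\end{proposition}

\begin{proof}
For almost every $p$, the coordinates of $p$ are algebraically independent over $\Q$, the tuple $m$ is separating, and the fiber of $m$ through each $b_i$ is a single point. Fix such a $p$. Put $N_0=\lfloor D/2\rfloor$ and $\delta=D-2N_0\in\{0,1\}$, so that $N\ge N_0+\delta+1$. By Lemma~\ref{lem:interp}, the field
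\[
k_0=\Q\big(m(b_1),\dots,m(b_{N_0})\big)
\]
has transcendence degree $N_0(r+2)$ over $\Q$.

Move $p'$ within its orbit so that the matrix with columns $b_1',\dots,b_{N_0}'$ is in reduced row echelon form. By \eqref{eq:counts}, $N_0\ge d_q\ge2r$. So, whatever its rank, this matrix has at most $r(N_0-r)$ irrational entries. The field $\Q(m',b_1',\dots,b_{N_0}')$ thus has transcendence degree at most $(D+r^2)+r(N_0-r)=N_0(r+2)+\delta$. It contains $k_0$, so $k_0(m')$ has transcendence degree at most $\delta$ over $k_0$. The same bound holds for $k(m')$ over the larger field $k=\Q(m,b_1,\dots,b_{N_0})$.

The next $\delta+1$ loading vectors have $r(\delta+1)$ coordinates, which are algebraically independent over $k$. If each of these vectors had algebraically dependent coordinates over $k(m')$, their total transcendence degree over $k$ would be at most $\delta+(\delta+1)(r-1)<r(\delta+1)$. So some $b_i$ has algebraically independent coordinates over $k(m')$.

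The ideal $I(m')$ is the kernel of a linear map defined over $k(m')$, so it is spanned by polynomials $P$ with coefficients in that field. For such $P$, the polynomial $P\circ m$ has coefficients in $k(m')$, and $P(m(b_i))=P(m'(b_i'))=0$. Hence $P\circ m=0$, which shows $I(m')\subseteq I(m)$. Lemma~\ref{lem:rigid}(b) gives $m'=m\circ L$. Then $m(Lb_l')=m(b_l)$ for every $l$, and so $Lb_l'=b_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}(i)]
If the competing DGM has rank below $r$, append independent Gaussian features with zero loadings. By Proposition~\ref{prop:fiber}, its parameter lies in the orbit of $p$, on which $C$ is constant.
\end{proof}

\subsection{Necessity}

We first deform the moments and then realize the deformation by a density. The second step uses the classical device of differentiating along a hyperplane to hide a function from one projection; compare \cite{ssw}.

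\begin{proof}[Proof of Theorem~\ref{thm:levels}(ii)]
\emph{Step 1: counting.} We have $d_q\le D/2\le d_{q+1}$. The first inequality follows from \eqref{eq:counts}. So does the second when $r\ge4$, and for $r=2,3$ it reads $7\le7$ and $35.5\le36$. The convex function
\[
\Phi(t)=\sum_{n\ge2}(t-d_n)_+-r(t-r)
\]
therefore satisfies $\Phi(D/2)=(r+2)D/2-(D+r^2)-r(D/2-r)=0$. Also $\Phi(r)=0$ and $\Phi(r+1)=-r$. Hence $\Phi(N)<0$ for $r<N<D/2$, which is the range in (ii).

\emph{Step 2: deforming the moments.} Let $\mathcal S=\{n\ge2:d_n<N\}$. Every $n\in\mathcal S$ satisfies $n\le\min(q,N)$. Consider the map
\[
F_{\mathcal S}:\big((m_n)_{n\in\mathcal S},b_1,\dots,b_N\big)\longmapsto\big(m_n(b_i)\big)_{n\in\mathcal S,\,i\le N}.
\]
For almost every $p$, its differential has the largest possible rank, and for every $n\ge1$ the evaluation of degree-$n$ forms at $b_1,\dots,b_N$ has rank $\min(d_n,N)$. We may also assume that the $b_i$ are pairwise non-proportional. Fix such a $p$.

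By the constant rank theorem, the fiber of $F_{\mathcal S}$ near this point is a manifold of dimension at least
\[
Nr-\sum_{n\in\mathcal S}(N-d_n)=r^2-\Phi(N)>r^2 .
\]
An orbit has dimension at most $r^2$. So there is a sequence of points $((m_n')_{n\in\mathcal S},b')$ in the fiber that lie outside the orbit and converge to $((m_n)_{n\in\mathcal S},b)$. All limits below are along this sequence.

Let $\gamma$ be the centered Gaussian density with second moment form $m_2$. Since $\Theta_q$ is open, for small $\epsilon>0$ there is a density $\rho=\epsilon\gamma+g$ with moment forms $m$, where $g\ge0$ is smooth and compactly supported. Let $W$ have density $\rho$, and write $m_n$ for its moment forms of all orders.

For $2\le n\le N$ with $n\notin\mathcal S$, evaluation at the points $b_i'$ is surjective, with a bounded right inverse. So we can choose $m_n'\to m_n$ for these orders as well, such that
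\[
m_n'(b_i')=m_n(b_i)\qquad(2\le n\le N,\ i\le N).
\]
After a linear change of coordinates that tends to the identity, we may assume $m_2'=m_2$.

\emph{Step 3: realizing the deformation.} Let $R_b\phi$ denote the density of the image of $\phi(w)\,dw$ under $w\mapsto\ip{b}{w}$. Call a sequence of smooth functions \emph{negligible} if their supports lie in one compact set and all their derivatives, including order zero, tend to zero uniformly.

Since $m_2(b_i')=m_2(b_i)$, we have $R_{b_i'}\gamma=R_{b_i}\gamma$. Therefore
\[
h_i=R_{b_i}\rho-R_{b_i'}\rho=R_{b_i}g-R_{b_i'}g
\]
is negligible. Its moments of orders $0$ and $1$ vanish, and its $n$th moment is $(m_n'-m_n)(b_i')$ for $2\le n\le N$.

Choose a negligible $g_0$ on $\R^r$ whose moment forms are zero in orders $0$ and $1$ and equal $m_n'-m_n$ for $2\le n\le N$. A fixed nonnegative bump function times a suitable polynomial of degree at most $N$ does this. Then $h_i-R_{b_i'}g_0$ has vanishing moments up to order $N$. So it is the $(N+1)$st derivative of a negligible function $H_i$. Put
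\[
G_i(w)=|b_i'|\,H_i(\ip{b_i'}{w})\,\chi(\pi_iw).
\]
Here $\pi_i$ is the orthogonal projection onto $(b_i')^\perp$, and $\chi$ is a fixed radial bump function with integral one over hyperplanes through the origin. Then $G_i$ is negligible and $R_{b_i'}G_i=H_i$.

Choose bounded vectors $v_{il}$ with $\ip{v_{il}}{b_i'}=1$ for all $l$, and $\ip{v_{il}}{b_l'}=0$ for $l\ne i$. Define
\[
\rho'=\rho+g_0+\sum_{i=1}^N\partial_{v_{ii}}^2\prod_{l\ne i}\partial_{v_{il}}\,G_i .
\]
Since $R_b(\partial_v\phi)=\ip{b}{v}(R_b\phi)'$, the $i$th summand projects to $H_i^{(N+1)}$ along $b_i'$ and to zero along every other $b_l'$. Hence $R_{b_i'}\rho'=R_{b_i}\rho$ for every $i$. The summands have no moments of order at most $N$, so $\rho'$ has the same mass, mean and covariance $\Gamma$ as $\rho$. It is eventually positive, because $\rho'-\rho$ is negligible and $\rho$ is positive and continuous. With $W'\sim\rho'$, the DGMs $(0,b,W)$ and $(0,b',W')$ are observationally equivalent.

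\emph{Step 4: the covariances differ.} Suppose $b_i'^\top\Gamma b_l'=b_i^\top\Gamma b_l$ for all $i,l$. Since $\Gamma$ is positive definite, there is an invertible $L$ with $b_i=Lb_i'$ for all $i$. For $n\in\mathcal S$, the form $m_n'\circ L^{-1}-m_n$ vanishes at every $b_i$, so it is zero. The deformed point then lies in the orbit, contrary to its choice.
\end{proof}

\section{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
Take $p$ as in Proposition~\ref{prop:fiber}, and such that $dF$ has its largest possible rank at $p$. The same rank is then attained on the whole orbit. We claim that every $p_0\in\mathcal K_B$ has a neighborhood on which
\begin{equation}\label{eq:lip}
\|C(p')-C(p)\|\le\kappa_0\|F(p')-F(p)\|
\end{equation}
for some $\kappa_0$.

If $F(p_0)\ne F(p)$, this follows from continuity. Otherwise $p_0$ lies in the orbit of $p$, so $F$ has constant rank near $p_0$. By the constant rank theorem, every $p'$ near $p_0$ is within $O(\|F(p')-F(p)\|)$ of a point $p''$ with $F(p'')=F(p)$. The quadratic form of $p''$ is nondegenerate, so Proposition~\ref{prop:fiber} gives $C(p'')=C(p)$. As $C$ is a polynomial map, \eqref{eq:lip} follows.

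By compactness, \eqref{eq:lip} holds on all of $\mathcal K_B$ with one constant $\kappa_0$. Since $\mathcal K_B$ meets the orbit of $p$, the minimizer satisfies $\|F(\widehat p)-\widehat y\|\le\|F(p)-\widehat y\|$. Hence $\|F(\widehat p)-F(p)\|\le2\|\widehat y-F(p)\|$, and the theorem holds with $\kappa=2\kappa_0$.
\end{proof}

\end{document}
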